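# THE VALUE GAP OF A MIXED INTEGER PROGRAM WITH REAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow showed that, for rational data, the values of a mixed-integer program and of its linear relaxation differ by an amount bounded independently of the right-hand side. We determine the real data for which this remains true. For a given objective, the gap is bounded unless it is infinite or grows linearly along the multiples of a sum of columns. It is bounded for all objectives exactly when the affine hull of every relaxed feasible region is parallel to a subspace spanned by mixed-integer vectors. We also characterize the real data for which their proximity theorem holds.

For programs in inequality form with $n$ variables, we estimate the worst gap within a factor $n$. Deciding whether it is finite for all objectives is coNP-complete for pure-integer programs over $\mathbb Z[\sqrt2]$. For pure-integer inequality systems with bounded feasible regions, it is finite for all objectives exactly when the matrix is a limit of rational matrices with uniformly bounded gaps. This last equivalence fails with one integer and three continuous variables.

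**Key words:**

1) Integer programming
2) Value functions
3) Proximity
4) Irrational data
5) Test sets

---

This paper concerns the value $G(b)$ of the program

$$\text{(MIP)}\qquad\begin{array}{rl}\inf & cx+dy\\ \text{subject to} & Ax+By=b\\ & x,\,y\ge 0\\ & x\text{ integer}\end{array}$$

and the value $L(b)$ of its linear relaxation (LP). Here $x\in\mathbb R^r$, $y\in\mathbb R^s$ and $b\in\mathbb R^m$. Let $S$ be the set of right-hand sides (r.h.s.) $b$ for which (MIP) is consistent, and put

$$GP(b)=G(b)-L(b),\qquad \delta=\sup\{GP(b)\mid b\in S\}.$$

We take $GP(b)=0$ when $G(b)=-\infty$.

Under a standing assumption of rationality, Blair and Jeroslow proved that every optimum of (LP) is within a fixed distance of an optimum of (MIP) [4, Theorem 1.2]. They deduced that $\delta<\infty$ [4, Corollary 1.3]. We ask how much rationality these two results need.

The two answers differ. For a fixed objective, $\delta<\infty$ as soon as $G(kb)/k\to L(b)$ for each $b\in S$, and this reduces to a condition on finitely many circuits (Theorem 1.3). A bound for all objectives requires rationality only of the affine hulls of the feasible regions of (LP), and places no such requirement on their facets (Theorem 1.5). Proximity also involves the optimal faces (Theorem 1.6).

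For inequality systems we estimate $\delta$ within a factor equal to the number of variables (Theorem 2.2), and we settle the complexity of the criterion for pure-integer programs over $\mathbb Z[\sqrt2]$ (Theorem 2.4). The criterion has consequences for rational data as well. For a pure-integer system with bounded feasible regions, we determine whether all, only some, or none of its sequences of rational approximations have uniformly bounded gaps (Theorem 2.5). In contrast, a mixed-integer system can have a bounded gap which no sequence of rational approximations retains (Theorem 2.6).

For integer matrices, the bound of [4] was made explicit in terms of subdeterminants by Cook, Gerards, Schrijver and Tardos [7], and has since been sharpened (see e.g. [1], [5], [14]). Hoşten and Sturmfels [11] compute $\delta$ for rational pure-integer programs. For real data, it is well known that optima need not exist [13], and that $G(b)$ may be finite while $L(b)=-\infty$ [12, Example 1]. The positive results closest to ours give sufficient conditions. Scarf's theory of test sets covers generic real matrices in the pure-integer case [3], [16]. Kocuk and Morán [12] bound the gap independently of the r.h.s. when the recession cone has full dimension.

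Our proofs start from the conformal decomposition used in [7]. There each term is rounded along its own line, which is impossible when the line is irrational. We replace each term by a mixed-integer vector that may leave the line but uses no more slack.

Throughout, $A,B,b,c,d$ are real and $|\cdot|$ is the Euclidean norm. We write

$$n=r+s,\quad z=(x,y),\quad M=[A\ B],\quad f=(c,d),\quad \Lambda=\mathbb Z^r\times\mathbb R^s .$$

The feasible region of (LP) is $P(b)$, and $w^-$ is the vector with components $\max\{-w_j,0\}$. The *direction* of a nonempty polyhedron is the linear subspace parallel to its affine hull. A subspace $V\subseteq\mathbb R^n$ is *$x$-rational* if it is spanned by $V\cap\Lambda$. Equivalently, its projection on the $x$-coordinates is spanned by rational vectors.

## Section 1: Value Gaps and Proximity

Let $W=\ker M$. For $J\subseteq\{1,\dots,n\}$, let $e_J$ be the incidence vector of $J$, let $b_J=Me_J$, and put

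$$C_J=\{w\in W\mid w_j\ge0\text{ for } j\notin J\}.$$

We shall often use the following fact.

(1) If $z\ge0$ has support $J$ and $b=Mz$, then $P(b)-z$ lies in $C_J$ and contains all sufficiently short vectors of $C_J$.

A *circuit* is a unit vector of $W$ with minimal support. There are finitely many circuits. For a circuit $g$ put $N(g)=\{j\mid g_j<0\}$, so that $g\in C_{N(g)}$.

By the conformal decomposition theorem [15], every vector $w$ of a subspace $V$ is a sum of at most $\dim V$ nonzero vectors of minimal support in $V$, whose nonzero components have the signs of the corresponding components of $w$.

**Lemma 1.1:** If $z,z'\in P(b)$, there are circuits $g^k$ and scalars $t_k>0$ such that

$$z'-z=\sum_{k=1}^p t_kg^k,\qquad p\le n,\tag{2}$$

and the following hold.

(a) $z'-t_kg^k\in P(b)$ for each $k$.

(b) $z+\sum_k\gamma^k\in P(b)$ whenever $\gamma^k\in W$ and $\gamma^k\ge -t_k(g^k)^-$ for all $k$. In particular, any $\gamma^k$ may be zero.

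**Proof:** Decompose $z'-z$ conformally. Each component of $z'-t_kg^k$ lies between those of $z$ and $z'$, which gives (a). For (b), note that

$$z-\sum_k t_k(g^k)^-=z-(z'-z)^-=\min\{z,z'\}\ge0 .$$

Q.E.D.

The next lemma supplies the vectors $\gamma^k$. Its first step, placing a large ball in a cone, is also used in [12, Theorem 2].

**Lemma 1.2:** Let $g$ be a circuit, and let $K$ be a polyhedral cone with $x$-rational span such that $g\in K\subseteq C_{N(g)}$. There is a constant $R_g$ such that, for every $t\ge0$, some $\gamma\in K\cap\Lambda$ satisfies

$$\gamma\ge -tg^-,\qquad |\gamma-tg|\le R_g .$$

**Proof:** The span $V$ of $K$ has a basis in $\Lambda$. Hence, for some $\rho$, every ball of $V$ with radius $\rho$ meets $\Lambda$. The cone $K$ contains such a ball, say with center $q$, and so contains its translate by $t'g$ for every $t'\ge0$. Thus $t'g$ is within $\rho'=|q|+\rho$ of a point of $K\cap\Lambda$.

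Choose $t_0\ge0$ with $t_0|g_j|\ge\rho'$ for all $j\in N(g)$. If $t\le t_0$, take $\gamma=0$. Otherwise take $\gamma\in K\cap\Lambda$ within $\rho'$ of $(t-t_0)g$. For $j\in N(g)$ we then have

$$\gamma_j\ge(t-t_0)g_j-\rho'\ge tg_j .$$

For $j\notin N(g)$ we have $\gamma_j\ge0$, since $K\subseteq C_{N(g)}$. So $R_g=t_0+\rho'$ will do.

Q.E.D.

Call a circuit $g$ *replaceable* if some $\gamma\in C_{N(g)}\cap\Lambda$ has $f\gamma<0$. For each replaceable circuit fix such a $\gamma$, multiplied by a positive integer so that $f\gamma\le-1$. Choose $T>0$ so that $\gamma\ge-Tg^-$ for each of these finitely many pairs. We record one consequence for each kind of circuit.

(3) If $z\in P(b)\cap\Lambda$ and $fz<G(b)+1$, then $t_k\le T$ for every replaceable $g^k$ in (2).

Otherwise Lemma 1.1(b) would give a feasible solution $z+\gamma$ of value less than $G(b)$.

(4) If $g$ is not replaceable and $J=N(g)$, then $G(kb_J)=kfe_J$ for all integers $k\ge1$.

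Indeed, by (1), every feasible solution for the r.h.s. $kb_J$ differs from $ke_J$ by a vector of $C_J\cap\Lambda$.

**Theorem 1.3:** For given $M$ and $f$, the following are equivalent.

(i) $\delta<\infty$.

(ii) For every $b\in S$, $G(kb)/k\to L(b)$ as $k\to\infty$ through the integers.

(iii) Every circuit $g$ with $fg<0$ is replaceable.

If these conditions fail, there is a set $J$ with $0<GP(b_J)\le\infty$ and $GP(kb_J)=k\,GP(b_J)$ for all integers $k\ge1$.

**Proof:** Since $L(kb)=kL(b)$, (i) implies (ii).

Suppose that (iii) fails for $g$, and let $J=N(g)$. As $g\in C_J$ and $fg<0$, (1) gives $L(b_J)<fe_J$. Together with (4), this proves the last assertion and shows that (ii) fails.

Finally assume (iii), and let $G(b)$ be finite. Take $z$ as in (3) and any $z'\in P(b)$. Every term of (2) with $fg^k<0$ has $t_k\le T$, so

$$fz'\ge fz-nT|f|\ge G(b)-nT|f| .$$

Hence $\delta\le nT|f|$.

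Q.E.D.

Theorem 1.3 can be read in terms of the dual program of [4, Section 2]. Let $a^{(j)}$ and $b^{(k)}$ be the columns of $A$ and $B$, and let $\overline F(v)=\limsup_{t\downarrow0}F(tv)/t$. That program is

$$\text{(D)}\qquad\begin{array}{rl}\max&\lambda b+F(b)\\ \text{subject to}&\lambda a^{(j)}+F(a^{(j)})\le c_j,\quad j=1,\dots,r\\ &\lambda b^{(k)}+\overline F(b^{(k)})\le d_k,\quad k=1,\dots,s\\ &F\text{ non-negative, bounded and subadditive on }S.\end{array}$$

**Corollary 1.4:** Suppose that $L$ is finite on $S$. The conditions of Theorem 1.3 hold if and only if there is a finite list of feasible solutions of (D) which contains, for every $b\in S$, one of value $G(b)$.

**Proof:** There is a finite set of vectors $\lambda$ with $\lambda M\le f$ which contains, for every $b\in S$, one with $\lambda b=L(b)$. If $\delta<\infty$, pair each such $\lambda$ with

$$F(v)=\min\{G(v)-\lambda v,\ \delta\}.$$

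A truncation of a non-negative subadditive function is subadditive [4, Lemma 2.3]. The pair is feasible, since $G(a^{(j)})\le c_j$ and $G(tb^{(k)})\le td_k$. Its value is $G(b)$ when $\lambda b=L(b)$.

Conversely, every feasible pair has $\lambda M\le f$, so its value is at most $L(b)+\sup F$. A finite list therefore bounds $\delta$.

Q.E.D.

We now let the objective vary.

**Theorem 1.5:** For a given $M$, the following are equivalent.

(i) $\delta<\infty$ for every objective $f$.

(ii) Every nonempty $P(b)$ has $x$-rational direction.

(iii) There is a constant $R$ such that, for all $b\in S$, every point of $P(b)$ is within $R$ of $P(b)\cap\Lambda$.

When they hold, $\delta\le R|f|$.

**Proof:** By (1), the directions of the nonempty regions $P(b)$ are exactly the spans of the cones $C_J$.

Assume (ii). Given $z\in P(b)\cap\Lambda$ and $z'\in P(b)$, apply Lemma 1.2 with $K=C_{N(g^k)}$ to each term of (2). By Lemma 1.1(b), the point $z+\sum\gamma^k$ lies in $P(b)\cap\Lambda$. It is within $n\max_gR_g$ of $z'$, which proves (iii).

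Clearly (iii) gives $\delta\le R|f|$, and hence (i).

Suppose that some $V=\operatorname{span}C_J$ is not $x$-rational. Then some $w\in C_J$ lies outside $V'=\operatorname{span}(V\cap\Lambda)$. Choose $f$ vanishing on $V'$ with $fw<0$. By (1), $G(kb_J)=kfe_J$ for all integers $k\ge1$, while $L(b_J)<fe_J$. So (i) fails.

Q.E.D.

In the next result we assume $L(0)=0$, so that (LP) has an optimum whenever it is consistent. Condition (i) is the conclusion of [4, Theorem 1.2]. It includes attainment of the infimum in (MIP).

**Theorem 1.6:** If $L(0)=0$, the following are equivalent.

(i) There is a constant $\Delta$ such that, for every $b\in S$ and every optimum $z^o$ of (LP), (MIP) has an optimum within $\Delta$ of $z^o$.

(ii) $\delta<\infty$, and the optimal face of (LP) has $x$-rational direction whenever (LP) is consistent.

Moreover, (i) holds for all $f$ with $L(0)=0$ if and only if the $x$-part of every circuit is a real multiple of an integer vector.

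**Proof:** Call $J$ *optimal* if $f\ge0$ on $C_J$, and for such $J$ put $K_J=\{w\in C_J\mid fw=0\}$. By (1), a vector $z\ge0$ with support $J$ is an optimum of (LP) for the r.h.s. $Mz$ exactly when $J$ is optimal. In that case the optimal face has direction $\operatorname{span}K_J$. So the second condition in (ii) says that all these spans are $x$-rational.

Assume (i). Then $\delta\le\Delta|f|$. Let $J$ be optimal, and let $w\in K_J$ be so short that $e_J+w\ge0$. For the r.h.s. $kb_J$, both $ke_J$ and $k(e_J+w)$ are optima of (LP), and all optima of (MIP) lie in $ke_J+(K_J\cap\Lambda)$. Thus $kw$ is within $\Delta$ of $\operatorname{span}(K_J\cap\Lambda)$ for all integers $k\ge1$. Hence $w$ lies in that span, and (ii) follows.

Assume (ii). Given $b$, $z^o$ and $0<\epsilon\le1$, choose $z\in P(b)\cap\Lambda$ with $fz<G(b)+\epsilon$. Apply Lemma 1.1 with $z'=z^o$. By part (a) and the optimality of $z^o$, we have $fg^k\le0$ for all $k$.

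If $g^k$ is replaceable, then $t_k\le T$ by (3), and we take $\gamma^k=0$. If it is not, let $J=N(g^k)$. By (4) and Theorem 1.3(ii), $L(b_J)=fe_J$. Hence $J$ is optimal and $g^k\in K_J$, and we take $\gamma^k$ from Lemma 1.2 with $K=K_J$.

The point $z+\sum\gamma^k$ is feasible in (MIP) and has value $fz$. It lies within $\Delta=n\max\{T,\max_gR_g\}$ of $z^o$. The feasible solutions within $\Delta$ of $z^o$ form a compact set, so letting $\epsilon\to0$ gives (i).

For the last assertion, suppose that every circuit has a positive multiple in $\Lambda$. Then Theorem 1.3(iii) holds. Also, the terms of a conformal decomposition of $w\in K_J$ lie in $C_J$, and hence in $K_J$. So $K_J$ is generated by circuits, and (ii) holds.

Conversely, let $g$ be a circuit with support $J$, and let $fz=\sum_{j\notin J}z_j$. Then $L(0)=0$, $J$ is optimal, and $K_J$ is the line through $g$. By (ii), this line is $x$-rational.

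Q.E.D.

In particular, both results of [4] hold for arbitrary real data when there is a single integer variable. If (LP) always has a unique optimum when consistent, the two results are equivalent. For generic matrices, the outcome depends on the number of continuous variables.

**Corollary 1.7:** Let $m<n$. If $s\ge m$ and all $m\times m$ minors of $M$ are nonzero, then $\delta<\infty$ for every $f$. If $s<m$, then almost every $M$ has $\delta=\infty$ for some $f$.

**Proof:** If the minors are nonzero, any $n-m$ coordinates are independent linear functions on $W$. Let $E$ be the set of $j\notin J$ for which $w_j$ vanishes on $C_J$, so that $\operatorname{span}C_J=\{w\in W\mid w_j=0\text{ for }j\in E\}$.

If $0<|E|\le n-m$, some $w\in W$ has $w_j=1$ for all $j\in E$. Adding a large multiple of a relative interior point of $C_J$ gives a point of $C_J$, contrary to the definition of $E$. So $\operatorname{span}C_J$ is either $W$ or $\{0\}$. When $s\ge m$, $W$ projects onto $\mathbb R^r$, and Theorem 1.5 applies.

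When $s<m$, for almost every $M$ the columns of $B$ are independent and their span contains no $Ax$ with $x\ne0$ integer. Then $W\cap\Lambda=\{0\}\ne W$, and Theorem 1.5(ii) fails at $b_J$ for $J=\{1,\dots,n\}$.

Q.E.D.

**Example:** For $\theta>0$, consider the constraints

$$\sqrt2\,x_1+x_2+y_1=b_1,\qquad \theta x_1+x_2-y_2=b_2 .$$

If $\theta\ne\sqrt2$, the gap is bounded for every objective by Corollary 1.7. If $\theta=\sqrt2$, the objective $-x_1$ has gap $k/\sqrt2$ at $b=(k,k)$ for each integer $k\ge1$.

Now keep only the first equation, and minimize $y_1$. The gap is bounded, but proximity fails. For $b_1=k$, the only optimum of (MIP) has $x=(0,k)$, while $x=(k/\sqrt2,0)$ is optimal in (LP).

## Section 2: Inequality Systems and Rational Approximation

We turn to the program

$$\text{(INQ)}\qquad \inf\{fz\mid Dz\ge b,\ z\in\Lambda\},$$

where $D$ is a real $m\times n$ matrix of rank $n$ with nonzero rows $D_i$. In this section $P(b)=\{z\mid Dz\ge b\}$, and we call these polyhedra the *regions* of $D$. We write $\delta(D,f)$ for the supremum of the gap, and put

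$$\delta(D)=\sup\{\delta(D,f)\mid |f|\le1\}.$$

A nonempty set $I$ of rows, with submatrix $D_I$, is *positively dependent* if $\lambda D_I=0$ for some $\lambda$ with all components positive.

**Corollary 2.1:** The following are equivalent:

(i) $\delta(D,f)<\infty$ for every $f$;

(ii) $\delta(D)<\infty$;

(iii) $\ker D_I$ is $x$-rational for every positively dependent $I$;

(iv) the regions of $D$ have property (iii) of Theorem 1.5.

If $s=0$, it suffices to check the minimal positively dependent sets in (iii).

**Proof:** Write $z=z'-z''$ with $z',z''\ge0$, and add continuous slack variables. This puts (INQ) in the form (MIP) without changing $G$ or $L$. The $(x',x'')$-projection of the direction of the new region is the inverse image, under $(x',x'')\mapsto x'-x''$, of the $x$-projection of the direction of $P(b)$. So one is rational exactly when the other is.

By Farkas' lemma, the set $I$ of implicit equalities of a nonempty $P(b)$ is empty or positively dependent. The direction of $P(b)$ is accordingly $\mathbb R^n$ or $\ker D_I$. Every positively dependent $I$ arises in this way, by taking $b_i=0$ on $I$ and $b_i=-1$ elsewhere. The equivalences now follow from Theorem 1.5.

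For the last assertion, a positively dependent set is a union of minimal ones, and an intersection of rational subspaces is rational.

Q.E.D.

Rational matrices satisfy (iii) because all the kernels are rational. Generic matrices satisfy it because all the kernels are zero.

To estimate the gap, define

$$Q(w)=\{z\mid Dz\ge-(Dw)^-\}.$$

This is the smallest region containing $0$ and $w$. The set $Q(tw)$ increases with $t>0$, and

$$z,\ z+w\in P(b)\quad\text{implies}\quad z+Q(w)\subseteq P(b).\tag{5}$$

An *edge vector* is a nonzero $u$ annihilated by $n-1$ independent rows of $D$. Equivalently, $Du$ has minimal support among the nonzero vectors of the column space of $D$. By conformal decomposition of $Dw$, every $w$ can be written

$$w=\sum_{k=1}^pu^k,\qquad p\le n,\qquad u^k\text{ edge vectors},\qquad Q(u^k)\subseteq Q(w).\tag{6}$$

For each of the finitely many edge vectors $u$ with $fu=-1$, put

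$$\tau(u)=\inf\{t>0\mid Q(tu)\text{ contains some }\gamma\in\Lambda\text{ with }f\gamma<0\}.$$

Let $\tau\in[0,\infty]$ be the largest of these numbers, with $\tau=0$ if $f=0$.

**Theorem 2.2:** $\ \tau\le\delta(D,f)\le n\tau$.

**Proof:** If $0<t<\tau(u)$, the region $Q(tu)$ has mixed-integer value $0$ and linear value at most $-t$. This proves the first inequality.

For the second, let $T>\tau$ be finite. There is $\epsilon>0$ such that, for each edge vector $u$ with $fu=-1$, some $\gamma(u)\in Q(Tu)\cap\Lambda$ has $f\gamma(u)\le-\epsilon$.

Let $G(b)$ be finite, take $z\in P(b)\cap\Lambda$ with $fz<G(b)+\epsilon$, and let $z+w\in P(b)$. If a term of (6) had $fu^k\le-T$, then by (5) some $z+\gamma(u)$ would be feasible, with value below $G(b)$. Hence $f(z+w)\ge G(b)-nT$.

Q.E.D.

The factor $n$ is attained when $D$ is the identity, $s=0$ and $f=(1,\dots,1)$. If $D$ is an integer matrix, then $u$ has a positive multiple $\gamma$ whose components are subdeterminants up to sign, and $\tau(u)\le|f\gamma|$. Theorem 2.2 thus contains the gap bound of [7], and it is accurate within a factor $n$ for each individual $D$ and $f$.

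For $s=0$, a *test set* is a set of integer vectors $\gamma$ with $f\gamma<0$ such that, for every $b$ and every feasible non-optimal $z$, some $z+\gamma$ is feasible. Finite test sets are known for rational matrices [9] and for generic ones [16]. In the absence of dual degeneracy, we can say exactly when they exist.

**Corollary 2.3:** Suppose that $s=0$ and $fu\neq0$ for every edge vector $u$. Then (INQ) has a finite test set if and only if $\delta(D,f)<\infty$.

**Proof:** Let $\tau<T<\infty$, and let $\gamma(u)$ be as in the last proof. Choose $\kappa$ with $|u|\le\kappa|fu|$ for all edge vectors. Suppose that $z$ and $z+w$ are feasible and $fw<0$. If a term of (6) has $fu^k\le-T$, then some $z+\gamma(u)$ is feasible. Otherwise $\sum|fu^k|\le2nT$, and so $|w|\le2nT\kappa$. The vectors $\gamma(u)$, together with the improving integer vectors of length at most $2nT\kappa$, therefore form a test set.

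Now suppose that $\tau(u)=\infty$, and let $\mathcal T$ be any finite set of improving integer vectors. No $\gamma\in\mathcal T$ lies in any $Q(tu)$, so for each $\gamma\in\mathcal T$ there is a row with $D_i\gamma<0\le D_iu$. Let $\epsilon>0$ be smaller than all these numbers $|D_i\gamma|$.

By Dirichlet's approximation theorem, there are integer vectors arbitrarily near positive integer multiples of $u$. So some integer $\gamma'$ has $f\gamma'<0$, and $D_i\gamma'\ge-\epsilon$ whenever $D_iu\ge0$. In the region $Q(\gamma')$ the origin is not optimal, yet no member of $\mathcal T$ is feasible. Hence $\mathcal T$ is not a test set.

Q.E.D.

The criterion of Corollary 2.1 may involve exponentially many sets, and it is hard to test even with a single irrationality. The first half of the reduction below follows the idea used in [6] for degeneracy in linear programming.

**Theorem 2.4:** For $s=0$ and matrices $D$ over $\mathbb Z[\sqrt2]$, deciding whether $\delta(D)<\infty$ is coNP-complete.

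**Proof:** By Corollary 2.1, a certificate for $\delta(D)=\infty$ is a minimal positively dependent set whose reduced row echelon form is not rational. It can be checked in polynomial time by Gaussian elimination over $\mathbb Q(\sqrt2)$.

For hardness we use PARTITION [8]. Given positive integers $a_1,\dots,a_n$ with $n\ge2$, this asks whether $\sum\pm a_i=0$ for some choice of signs. Let $v_1,\dots,v_{n-1}$ be the unit vectors of $\mathbb R^{n-1}$, and let $v_n=-\sum_{i<n}v_i$. Let $D^0$ have the $2n$ rows $(v_i,\pm a_i)$.

In a nonzero non-negative dependency among these rows, the two weights of pair $i$ have a positive sum that does not depend on $i$. If both rows of some pair are used, the rows used span $\mathbb R^n$. Otherwise their signs solve PARTITION, and they span a hyperplane. So $D^0$ has a positively dependent set of rank less than $n$ exactly when PARTITION is solvable.

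Let $N$ be the companion matrix of the irreducible polynomial $X^n-3$, and put

$$U=\mathrm{Id}+\sqrt2\,N,\qquad D=D^0U .$$

The eigenvalues of $N$ have modulus greater than one, so $U$ is invertible. Hence $D$ and $D^0$ have the same positively dependent sets, with the same ranks.

It remains to show that $HU$ is not rational when $H$ is a rational hyperplane. Suppose it were. For rational $h\in H$, it contains $h+\sqrt2\,hN$, and therefore both $h$ and $hN$. Comparing dimensions gives $HU=H$, and so $HN\subseteq H$. This contradicts irreducibility.

Thus $\delta(D)=\infty$ exactly when PARTITION is solvable.

Q.E.D.

Real data are usually rounded before a program is solved. By [4], each rounded program has a bounded gap, but the bound may grow with the precision. We now determine when this happens for pure-integer programs.

For the rest of the paper the regions are bounded, i.e., $Dz\ge0$ implies $z=0$. All matrices near $D$ share this property. Moreover:

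(7) If $D^k\to D$, $b^k\to b$ and $D^kz^k\ge b^k$, then $(z^k)$ is bounded and its limit points lie in $P(b)$.

Indeed, if $|z^k|\to\infty$ along a subsequence, a limit point of $z^k/|z^k|$ would be a nonzero solution of $Dz\ge0$.

Say that $D'$ *respects* $D$ if, for each row $i$ and each integer vector $\gamma$, $D_i\gamma=0$ implies $D_i'\gamma=0$. This confines $D_i'$ to a rational subspace containing $D_i$. So there are rational matrices arbitrarily near $D$ that respect it. For generic matrices, perturbations which preserve the test set are studied in [3].

**Theorem 2.5:** Suppose that the regions of $D$ are bounded.

(a) If $D^k\to D$, then $\liminf\delta(D^k,f)\ge\delta(D,f)$ for every $f$.

(b) Let $s=0$ and $\delta(D)<\infty$. If $D^k\to D$ and each $D^k$ respects $D$, then $\limsup\delta(D^k)<\infty$, and $\delta(D^k,f)\to\delta(D,f)$ for every $f$.

(c) Let $s=0$. If every positively dependent set of rows has rank $n$, then $\delta(\cdot)$ is bounded on a neighborhood of $D$. Otherwise it is unbounded on the rational matrices in every neighborhood of $D$.

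**Proof:** We write $Q^k(w)$ for the set $Q(w)$ formed with $D^k$.

(a) Fix a feasible $b$. Let $z$ and $z^o$ be optima of (INQ) and of its relaxation, and put $b^k=\min\{D^kz,D^kz^o\}$. Both points lie in the region of $D^k$ with r.h.s. $b^k$, so its linear value is at most $L(b)$. Since $\lim b^k\ge b$, (7) shows that its mixed-integer value has lower limit at least $G(b)$. Taking the supremum over $b$ proves (a).

(b) We first show:

(8) If $w^k\to w$, $0<\theta<1$ and $\gamma\in Q(\theta w)\cap\mathbb Z^n$, then $\gamma\in Q^k(w^k)$ for large $k$.

If $D_i\gamma>0$, then $D_i^k\gamma>0$ for large $k$. If $D_i\gamma=0$, then $D_i^k\gamma=0$. If $D_i\gamma<0$, then $D_i\gamma\ge\theta D_iw>D_iw$, and so $D^k_i\gamma>D_i^kw^k$ for large $k$. This proves (8).

Let $R$ be the constant of Corollary 2.1(iv) for $D$, and put $R'=2R+1$. We claim that $R'$ serves as this constant for $D^k$ when $k$ is large.

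If not, then along a subsequence there are regions $P^k$ of $D^k$ and points $p^k\in P^k$ whose nearest integer point $z^k\in P^k$ is at distance greater than $R'$. Let $w^k$ be the positive multiple of $p^k-z^k$ with length $R'$. We may assume that $w^k\to w$. The region $Q(w/2)$ contains the origin, and so it contains an integer $\gamma$ with $|\gamma-w/2|\le R$. Then $|\gamma-w|<R'$. For large $k$, (5) and (8) give $z^k+\gamma\in P^k$, and

$$|p^k-z^k-\gamma|\le|p^k-z^k|-R'+|w^k-\gamma|<|p^k-z^k| .$$

This contradiction proves the claim. In particular, $\delta(D^k)\le R'$ for large $k$.

Now fix $f$. Let $P^k$ be any regions of $D^k$ containing integer points, and let $p^k$ be linear optima in them. By the claim, $p^k=z^k+w^k$ with $z^k\in P^k$ integer and $|w^k|\le R'$. Consider any subsequence along which $w^k$ converges, say to $w$. For $0<\theta<1$, the region $Q(\theta w)$ contains an integer $\gamma$ with

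$$f\gamma\le\theta fw+\delta(D,f).$$

By (5) and (8), the gap of $P^k$ is at most $f\gamma-fw^k$ for large $k$. Letting $k\to\infty$ and then $\theta\to1$, we obtain $\limsup\delta(D^k,f)\le\delta(D,f)$. With (a), this proves (b).

(c) Suppose that all positively dependent sets have rank $n$. Then every region with more than one point has full dimension.

Suppose also that $D^k\to D$ and $\delta(D^k)\to\infty$. Then there are regions $P^k$ of $D^k$ and points $p^k\in P^k$, with nearest integer points $z^k\in P^k$, such that $\rho_k=|p^k-z^k|\to\infty$. We may assume that $w^k=(p^k-z^k)/\rho_k$ converges to a unit vector $w$.

Choose a closed ball $\beta$ in the interior of $Q(w)$, all of whose points are within $1/2$ of $w$. The inequalities defining $Q(w)$ are strict on $\beta$, so $\beta\subseteq Q^k(w^k)$ for large $k$. Then $z^k+\rho_k\beta\subseteq P^k$ by (5). For large $k$, this ball contains an integer point nearer to $p^k$ than $z^k$ is, a contradiction.

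Conversely, let $I$ be positively dependent with $V=\ker D_I\ne\{0\}$. As the rows are nonzero, $V\neq\mathbb R^n$. There are only countably many rational subspaces, so there are matrices $U$ arbitrarily near the identity for which $U^{-1}V$ is not rational. By Corollary 2.1, $\delta(DU,f)=\infty$ for some unit $f$. By (a), rational matrices near $DU$ have arbitrarily large gaps.

Q.E.D.

So, for a pure-integer program with bounded regions, the kernels of the positively dependent sets decide the effect of rounding. If they are all zero, every sequence of rational approximations has uniformly bounded gaps. If they are all rational but not all zero, some sequences do and others do not. If one of them is irrational, none does.

We conclude by showing that, with continuous variables, a real matrix can be better than all of its close rational approximations. A different advantage of irrational data, in the number of inequalities needed for a relaxation, was found in [2].

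We use the configuration of Perles [10, Section 5.5]. It consists of nine distinct points of the real projective plane, not all on a line, such that no nine distinct points with rational coordinates have the same collinear triples. Represent these points by row vectors $v_1,\dots,v_9\in\mathbb R^3$.

**Theorem 2.6:** Let $r=1$ and $s=3$. Let $D$ have the nineteen rows

$$(-1,0),\qquad (1,v_i),\qquad (1,-v_i),\qquad i=1,\dots,9 .$$

Then the regions of $D$ are bounded and $\delta(D)<\infty$, but $\delta(D^k)\to\infty$ for every sequence of rational matrices $D^k\to D$.

**Proof:** The system $Dz\ge0$ says that $|v_iy|\le x\le0$ for all $i$, which forces $z=0$. Since $r=1$, every subspace is $x$-rational, and so $\delta(D)<\infty$.

We use positively dependent sets of two kinds. The first kind is $\{(-1,0),(1,v_i),(1,-v_i)\}$. For the second, take a collinear triple, with a relation

$$\alpha_iv_i+\alpha_jv_j+\alpha_lv_l=0$$

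whose coefficients are all nonzero. The set consists of $(-1,0)$ and the three rows $(1,\operatorname{sign}(\alpha_h)v_h)$ for $h=i,j,l$.

Suppose that the conclusion fails. Passing to a subsequence, we have rational $D^k\to D$ with $\delta(D^k)\le K$. Let $I$ be a set of either kind. We claim that, for large $k$,

$$D_I^kz\ge0\quad\text{implies}\quad x=0 .\tag{9}$$

Choose $T>2K\max_i|D_i|$. Put $b_i=0$ for $i\in I$ and $b_i=-T$ otherwise, and let $P^k=\{z\mid D^kz\ge b\}$. Note that $0\in P^k$. Since $P(b)\subseteq\ker D_I$, $x$ vanishes on $P(b)$. By (7), $|x|<1/2$ on $P^k$ for large $k$.

Let $\xi\ge0$ be the maximum of $x$ on $P^k$, and let $\Phi$ be the face where it is attained. The translate $P^k-(\xi,0)$ is a region of $D^k$ whose mixed-integer points are exactly those of $\Phi-(\xi,0)$. Let $q$ be the point of $\Phi$ nearest the origin. If $q\ne0$, the objective $q/|q|$ has gap at least $|q|$ on this translate. Hence $|q|\le K$.

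By the choice of $T$, it follows that $2q\in P^k$ for large $k$. So $2\xi\le\xi$, and $\xi=0$. The same argument shows that the minimum of $x$ on $P^k$ is zero. Since $P^k$ agrees near the origin with the cone $\{z\mid D^k_Iz\ge0\}$, (9) follows.

By (9), this cone has no interior, so the rows of $D_I^k$ are linearly dependent. Also by (9), $x$ vanishes on $\ker D_I^k$, so $(1,0)$ lies in the row space of $D_I^k$. Therefore the $y$-parts of these rows have rank at most $|I|-2$.

Let $v_i^k$ be the $y$-part of the row of $D^k$ that approximates $(1,v_i)$. The sets of the first kind show that the row approximating $(1,-v_i)$ has $y$-part parallel to $v_i^k$. The sets of the second kind then show that $v_i^k,v_j^k,v_l^k$ are dependent for every collinear triple. For large $k$, independent pairs and triples remain independent. The rational vectors $v_1^k,\dots,v_9^k$ thus realize the configuration of Perles, which is impossible.

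Q.E.D.

## References

[1] I. Aliev, G. Averkov, W. Jones and T. Oertel, "Optimal Proximity Bound and Product Function Estimates in Integer Linear Programming," arXiv:2606.13579, 2026.

[2] M. Aprile, G. Averkov, M. Di Summa and C. Hojny, "The Role of Rationality in Integer-Programming Relaxations," arXiv:2206.12253, 2022.

[3] I. Bárány and H.E. Scarf, "Matrices with Identical Sets of Neighbors," *Mathematics of Operations Research* 23 (1998), pp. 863–873.

[4] C.E. Blair and R.G. Jeroslow, "The Value Function of a Mixed Integer Program: II," MSRR no. 397, Carnegie-Mellon University, December 1976; *Discrete Mathematics* 25 (1979), pp. 7–19. Results are cited by their numbers in the report.

[5] M. Celaya, S. Kuhlmann, J. Paat and R. Weismantel, "Improving the Cook et al. Proximity Bound Given Integral Valued Constraints," *Proceedings of IPCO 2022*, Springer.

[6] R. Chandrasekaran, S.N. Kabadi and K.G. Murty, "Some NP-Complete Problems in Linear Programming," *Operations Research Letters* 1 (1982), pp. 101–104.

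[7] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming* 34 (1986), pp. 251–264.

[8] M.R. Garey and D.S. Johnson, *Computers and Intractability*, W.H. Freeman, San Francisco, 1979.

[9] J.E. Graver, "On the Foundations of Linear and Integer Linear Programming I," *Mathematical Programming* 9 (1975), pp. 207–226.

[10] B. Grünbaum, *Convex Polytopes*, second edition, Springer, New York, 2003.

[11] S. Hoşten and B. Sturmfels, "Computing the Integer Programming Gap," *Combinatorica* 27 (2007), pp. 367–382.

[12] B. Kocuk and D.A. Morán Ramírez, "On the Integrality Gap of Convex Mixed-Integer Programs," arXiv:2501.00638, 2025.

[13] R.R. Meyer, "On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems," *Mathematical Programming* 7 (1974), pp. 223–235.

[14] J. Paat, R. Weismantel and S. Weltge, "Distances of Optimal Solutions of Mixed-Integer Programs," arXiv:1801.08751, 2018.

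[15] R.T. Rockafellar, "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, pp. 104–127.

[16] H.E. Scarf, "Test Sets for Integer Programs," *Mathematical Programming* 79 (1997), pp. 355–368.
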